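\documentclass{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb,enumitem}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathop{\bf KL\/}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\title{How Much Isoperimetry Does Score Matching Need?\\ A Sharp Threshold for Restricted Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koehler, Heckett and Risteski bound the KL risk of score matching by a Rademacher complexity times the log-Sobolev constant of the model class, restricted to that class. Their asymptotic theory needs only the much weaker Poincar\'e inequality. We determine how far the finite-sample theory can be pushed under this weaker assumption. Among $d$-dimensional densities that are even, have a Lipschitz score and have Poincar\'e constant at most $1$, the largest KL divergence compatible with relative Fisher information $t\le4$ is of order $\min\{d,\log\frac{4}{4-t}\}$. So the Poincar\'e inequality suffices below the threshold $t=4$, and at the threshold the divergence is already as large as the class permits. The resulting factor $d$ is attained by the score matching estimator itself, on two hypotheses with Gaussian data. No such example can have a log-concave model: we prove a dimension-free log-Sobolev inequality between a log-concave model and any ground truth with the same mean and a spectral gap. In particular, the isotropic log-concave densities have a bounded restricted log-Sobolev constant, although their unrestricted constants can be infinite. Finally, we show that pseudolikelihood has an analogous threshold, located at $1$.
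\end{abstract}

\section{Introduction}

Score matching \citep{hyv} fits a density $q$ to samples from $p$ without computing a partition function. Its excess loss is half the relative Fisher information $\I(p\mid q)$. A small loss need not mean that $q$ is close to $p$, and \citet{khr} identified isoperimetry as the missing ingredient. They show that the estimator $\hat p$ over a class $\cP\ni p$ satisfies
\begin{equation}\label{eq:khr}
\E\KL(p,\hat p)\le 4\,C_{LS}(\cP,\cP)\,\cR_n .
\end{equation}
Here $\cR_n$ is a Rademacher complexity, and $C_{LS}(\cP,\cP)$ is the best constant in $\KL(p,q)\le C_{LS}(\cP,\cP)\,\I(p\mid q)$ when \emph{both} densities lie in $\cP$.

The general way to bound this constant is to ignore the restriction and assume a log-Sobolev inequality for each model. That forces subgaussian tails, and so excludes even the logistic distribution. By contrast, the asymptotic results of \citep{khr} ask only for a Poincar\'e inequality. It is natural to hope that the same is true of \eqref{eq:khr}. The usual witnesses against a log-Sobolev inequality, such as conditioning on a far tail, need not belong to the class, so they do not settle the matter. A counterexample must consist of two distributions that both mix rapidly, have similar scores, and are nevertheless far apart.

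We construct such pairs and show that they are extremal. Our results are as follows.
\begin{enumerate}[leftmargin=*]
\item \emph{A sharp threshold.} If $p$ and $q$ have Poincar\'e constant at most $1$ and $\I(p\mid q)\le t<4$, then $\KL(p,q)\lesssim\log\frac4{4-t}$. Both the threshold and the rate of blow-up are optimal. For even densities with a Lipschitz score we determine the whole curve up to constants, in every dimension. The restricted log-Sobolev constant of that class is $\Theta(d)$ (Theorem~\ref{thm:threshold}).
\item \emph{A lower bound for the estimator.} The Poincar\'e constant can replace $C_{LS}$ in \eqref{eq:khr} outside an event of probability $O(\cR_n)$. That event cannot be removed: score matching can have risk $\Omega(d\,\cR_n)$ in a problem where maximum likelihood has exponentially small risk (Theorem~\ref{thm:estimator}).
\item \emph{Non-convexity is necessary.} If the model $q$ is log-concave and has the same mean as $p$, then $C_{LS}(q)$ can be replaced by the Poincar\'e constant of $p$, with no threshold and no dependence on dimension. The only loss is a logarithm of the ratio of their scales, and it is necessary (Theorem~\ref{thm:logconcave}).
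\item \emph{The discrete setting.} For pseudolikelihood, a spectral gap of the Glauber dynamics can replace approximate tensorization of entropy below a threshold, which we show to be $1$ (Theorem~\ref{thm:discrete}).
\end{enumerate}

\section{Preliminaries}

Densities on $\R^d$ are smooth and strictly positive. We write $\KL(p,q)=\E_p\log(p/q)$ and $\I(p\mid q)=\E_p\|\nabla\log(p/q)\|^2$.

\begin{defn}[Score matching]
Let $s_q=\Delta\log q+\frac12\|\nabla\log q\|^2$. Given i.i.d.\ samples $X_1,\dots,X_n\sim p$, the estimator $\hat p$ minimizes $\sum_i s_q(X_i)$ over $q\in\cP$. With independent uniform signs $\epsilon_i$, set $\cR_n=\E\sup_{q\in\cP}\frac1n\sum_i\epsilon_is_q(X_i)$.
\end{defn}

As in \citep{khr}, we assume that the minimizer exists and that the densities decay fast enough for the identity $\E_p[s_q-s_p]=\frac12\I(p\mid q)$ of \citep{hyv}. When $p\in\cP$, symmetrization then gives
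\begin{equation}\label{eq:sym}
\E\,\I(p\mid\hat p)\le4\cR_n .
\end{equation}

\begin{defn}
The \emph{Poincar\'e constant} $C_P(p)$ is the least constant with $\Var_pg\le C_P(p)\,\E_p\|\nabla g\|^2$ for all smooth compactly supported $g$. The inequality extends by approximation to all locally Lipschitz $g$. The \emph{restricted log-Sobolev constant} $C_{LS}(\cP,\cP)$ is the supremum of $\KL(p,q)/\I(p\mid q)$ over distinct $p,q\in\cP$.
\end{defn}

\begin{defn}
Fix a sufficiently large absolute constant $L$. The class $\cS_d$ consists of the even densities $p$ on $\R^d$ with $C_P(p)\le1$ and $\sup_x\|\nabla^2\log p(x)\|_{OP}\le L$.
\end{defn}

Members of $\cS_d$ are centered, and their covariance lies between $I/L$ and $I$.

\paragraph{Elementary inequalities.} The Paley--Zygmund inequality says that $\Pr[Z\ge\frac12\E Z]\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:vanish}
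p(g=0)\,\E_pg^2\le\Var_pg .
\end{equation}
By data processing, $\KL(p,q)\ge p(E)\log(1/q(E))-\log2$ for every event $E$.

\paragraph{Notation.} The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $m_p$ and $\Sigma_p$ for the mean and covariance of $p$. For a pair $p,q$ we set $\phi=\log(p/q)$, $f=\sqrt{p/q}$ and $\beta=\E_qf$.

\section{Learning from Scores under a Poincar\'e Inequality}

Our main result describes what the score matching loss certifies when only spectral gaps are available. Rescaling space turns it into a statement about any common Poincar\'e bound $\alpha$, with $\alpha\I$ in place of $\I$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $C_P(p),C_P(q)\le1$ and $\I(p\mid q)\le t<4$, then $\KL(p,q)\le C\log\frac4{4-t}$. No finite bound holds at $t=4$, even in dimension one.
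\item For every $d\ge1$,
\[
\sup\{\KL(p,q):p,q\in\cS_d,\ \I(p\mid q)\le t\}\asymp
\begin{cases}\min\left\{d,\log\frac4{4-t}\right\}&0<t<4,\\ d&t\ge4.\end{cases}
\]
In particular, $C_{LS}(\cS_d,\cS_d)\asymp d$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:whp}
Suppose $p\in\cP$ and $C_P(q)\le\alpha$ for all $q\in\cP$. If $2\alpha\cR_n\le\delta<1$, then $\KL(p,\hat p)\le C\alpha\cR_n/\delta$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
By \eqref{eq:sym} and Markov's inequality, $\alpha\I(p\mid\hat p)\le4\alpha\cR_n/\delta\le2$ with that probability. Apply part (a).
\end{proof}

We prove the upper bounds here and the lower bounds in Section~\ref{sec:lower}. The first lemma also applies on discrete spaces.

\begin{lemma}\label{lem:overlap}
Suppose $\beta^2\ge\eta>0$, and let $A=\log(4/\eta)$. Then $p(\phi\le A)\ge\eta/4$ and
\[
\KL(p,q)\le C\left[(A+2)(1-\eta)+\E_p(\phi-A-1)_+\right].
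\]
\end{lemma}
\begin{proof}
We have $\E_pf^{-1}=\beta$ and $\E_pf^{-2}\le1$, so the first claim is Paley--Zygmund for $f^{-1}$. For the second,
\[
\KL(p,q)=\E_q[f^2\log f^2-f^2+1]\le C\,\E_q[(1+\phi_+)(f-1)^2],
\]
where the inequality holds pointwise. Now use $(1+\phi_+)(f-1)^2\le(A+2)(f-1)^2+(\phi-A-1)_+f^2$ and $\E_q(f-1)^2=2(1-\beta)\le2(1-\eta)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:threshold}]
The Poincar\'e inequality for $q$ gives
\[
1-\beta^2=\Var_qf\le\E_q\|\nabla f\|^2=\I(p\mid q)/4 .
\]
So Lemma~\ref{lem:overlap} applies with $\eta=1-t/4$. If $t\le2$, then \eqref{eq:vanish} and the Poincar\'e inequality for $p$ give $\E_p(\phi-A-1)_+\le\E_p(\phi-A)_+^2\le4t/\eta$. Hence $\KL(p,q)\le Ct$.

For $2<t<4$ we use that $f$ nearly saturates the Poincar\'e inequality for $q$, so little of its Dirichlet energy lies where it is small. For $a\ge1$,
\[
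\E_q[\|\nabla f\|^2;f\le a]\le1-\Var_q\big((f-a)_+\big)
=\E_q[f^2-(f-a)_+^2]+\big(\E_q(f-a)_+\big)^2\le3\,\E_q[f\min(f,a)].
\]
The last step uses $f^2-(f-a)_+^2\le2f\min(f,a)$ and $\E_q(f-a)_+\le\min\{1,\E_q[f\min(f,a)]\}$. With $a=e^{s/2}$, this reads
\[
\E_p[\|\nabla\phi\|^2;\phi\le s]\le12\,\E_p\min\{1,e^{(s-\phi)/2}\},\qquad s\ge0 .
\]
Integrating against $\frac14e^{-s/4}ds$ gives $\E_p[e^{-\phi_+/4}\|\nabla\phi\|^2]\le24\,\E_pe^{-\phi_+/4}$. Therefore $w=e^{-\phi_+/8}$ satisfies
\[
\Var_pw\le\E_p\|\nabla w\|^2\le\tfrac38\E_pw^2 .
\]
By Paley--Zygmund, $p(w\ge\frac12\E_pw)\ge5/32$. Lemma~\ref{lem:overlap} gives $\E_pw\ge(\eta/4)e^{-A/8}=e^{-9A/8}$. Thus $p(\phi\le A')\ge5/32$ for $A'=9A+8\log2$. One more use of \eqref{eq:vanish} yields
\[
\KL(p,q)\le A'+\big(\E_p(\phi-A')_+^2\big)^{1/2}\le A'+\sqrt{32t/5}\le C\log(1/\eta).
\]

It remains to show that $\KL(p,q)\le Cd$ for all $p,q\in\cS_d$. Any $p\in\cS_d$ satisfies $|\log p(x)-\log p(0)|\le L\|x\|^2/2$ and $\E_p\|X\|^2\le d$. Integrating the lower bound on $p$ gives $p(0)\le e^{Cd}$. The ball of radius $\sqrt{2d}$ has mass at least $1/2$ and volume at most $e^{Cd}$, so $p(0)\ge e^{-Cd}$. Hence $\phi(x)\le Cd+L\|x\|^2$, and the claim follows. Together with the case $t\le2$, this gives $C_{LS}(\cS_d,\cS_d)\le Cd$.
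\end{proof}

\section{Lower Bounds without Sparse Cuts}\label{sec:lower}

\subsection{A one-dimensional example}

The proof above suggests what an extremal pair looks like. The function $\sqrt{p/q}$ should be almost an eigenfunction of the Langevin generator of $q$, with eigenvalue $-1$, concentrated where $q$ has very little mass. We prescribe the logarithmic derivative of this function and solve for both densities. Their spectral gaps are certified by the following standard criterion (compare \citep{cw}).

\begin{lemma}\label{lem:hardy}
Let $\mu$ be a density on $\R$, or a density on $(0,\infty)$ proportional to $r^{d-1}$ near $0$ with $d\ge3$. Put $\ell=(\log\mu)'$ and $H_\zeta=-\zeta'-\zeta^2-\ell\zeta$. If $h$ is Lipschitz and compactly supported in an open set on which $\zeta$ is locally Lipschitz, then
\begin{equation}\label{eq:hardy}
\int h'^2\mu\ge\int H_\zeta h^2\mu .
\end{equation}
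If some $\zeta$ is locally Lipschitz away from a single point $x_0$ and has $H_\zeta\ge1$ almost everywhere, then $\Var_\mu h\le\int h'^2\mu$ for all bounded Lipschitz $h$.
\end{lemma}
\begin{proof}
Expand $\int(h'-\zeta h)^2\mu\ge0$ and integrate the cross term by parts. For the second claim, apply \eqref{eq:hardy} to $h-h(x_0)$ multiplied by cutoffs at $x_0$ and at the ends of the interval. The energy of the cutoffs tends to zero: at $x_0$ because the function vanishes there, at infinity because $\mu$ has finite mass, and at the origin because $d\ge3$.
\end{proof}

Let $R$ be a large parameter. Choose a smooth function $S$ with $|S'|\le4$ and $|S''|\le C$ such that
\[
S(x)=4x\ \text{ for }x\le R,\qquad S(x)\ge2\ \text{ for }x\ge R,\qquad S(x)=2\ \text{ for }x\ge3R .
\]
Let $\kappa$ be smooth and nondecreasing, equal to $0$ for $x\le3R$ and to $7$ for $x\ge3R+\frac1{10}$, with $\kappa'\le C$. Set $b=S+\sqrt{1+S^2}$, so that
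\[
b-b^{-1}=2S,\qquad b+b^{-1}=2\sqrt{1+S^2},\qquad b'/b=S'/\sqrt{1+S^2}.
\]
Define $p$ and $q$ through their scores:
\begin{equation}\label{eq:pair}
\ell_p=b^{-1}-b-b'/b-\kappa,\qquad\ell_q=b^{-1}+b-b'/b-\kappa .
\end{equation}
The bulk of $p$ is near $0$, and the bulk of $q$ is near $3R$.

\begin{prop}\label{prop:1d}
For all large $R$, the scores \eqref{eq:pair} are $C$-Lipschitz and define densities with $C_P(p),C_P(q)\le1$. For an absolute constant $C_1$,
\[
\I(p\mid q)\le4\big(1-e^{-C_1R^2}\big),\qquad p([0,1])\ge c,\qquad q((-\infty,R/2])\le e^{-R^2}.
\]
In particular, $\KL(p,q)\ge cR^2$.
\end{prop}
\begin{proof}
The Lipschitz bounds follow from those on $S$, $S'$ and $\kappa$. For $x\le R$, writing $y=4x$, we have $\ell_p=-2y-4/\sqrt{1+y^2}$. This changes sign exactly once, at a point $x_*\in(-\frac12,0)$. It is at least $2$ for $x\le-\frac12$, and at most $-2$ for $0\le x\le R$. For $x\ge R$ we have $\ell_p\le-4+4/\sqrt5<-2$. Also $\ell_q\ge\ell_p$ everywhere, and $\ell_q=2\sqrt5-7<-2$ for $x\ge3R+\frac1{10}$. So both densities can be normalized.

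\emph{Spectral gaps.} Given $x_0$, put $z=x-x_0$ and $\zeta_*=\operatorname{sign}(z)\max\{1,1/(2|z|)\}$. Then
\[
H_{\zeta_*}=\frac1{4z^2}-\frac{\ell}{2z}\quad(|z|<\tfrac12),\qquad
H_{\zeta_*}=-1-\operatorname{sign}(z)\,\ell\quad(|z|>\tfrac12).
\]
For $p$, take $x_0=x_*$. The bounds above give $H_{\zeta_*}\ge1$. For $q$, take $x_0=3R$. To the left of $x_0$ use $\zeta=-b$, for which $H_\zeta=b'-b^2+b\ell_q=1$. To the right use $\zeta_*$. If $0<z\le\frac1{10}$, then $H_{\zeta_*}\ge(1-4\sqrt5z)/(4z^2)\ge1$. If $z\ge\frac1{10}$, then $\ell_q<-2$, and again $H_{\zeta_*}\ge1$. Lemma~\ref{lem:hardy} applies to both densities.

\emph{Fisher information.} We have $\ell_p-\ell_q=-2b$ and $(bp)'=(1-b^2-b\kappa)p$. Integrating the second identity,
\[
\I(p\mid q)=4\,\E_pb^2=4\big(1-\E_p[b\kappa]\big).
\]
On $(-\infty,R]$ we have $p(x)=p(0)e^{-4x^2}/b(x)$, and $p$ decays at rate at least $2$ beyond $R$. Hence $p(0)\asymp1$ and $p([0,1])\ge c$. Since $|\ell_p(x)|\le C(1+|x|)$, we get $\E_p[b\kappa]\ge p([3R+1,3R+2])\ge e^{-C_1R^2}$.

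\emph{Separation.} For $0\le x\le R$,
\[
e^{4x^2}/(1+8R)\le q(x)/q(0)\le e^{4x^2+2x}.
\]
The lower bound on $[R-1,R]$ forces $q(0)\le e^{-3R^2}$. Also $q((-\infty,0])\le Cq(0)$, because $\ell_q\ge2$ to the left of $-\frac12$. The upper bound on $[0,R/2]$ now gives $q((-\infty,R/2])\le e^{-R^2}$.
\end{proof}

Letting $R\to\infty$ completes the proof of Theorem~\ref{thm:threshold}(a).

\subsection{Hiding the displacement in the radius}

The two densities above have very different means. In high dimension we can use the same profiles as laws of $\|X\|$, which centers both at no cost.

\begin{prop}\label{prop:radial}
There are absolute constants $R_0,c_0,L_0$ such that, whenever $R_0\le R\le c_0\sqrt d$, there are rotation-invariant densities $p_d,q_d$ on $\R^d$ with Poincar\'e constants at most $1$, $L_0$-Lipschitz scores, and
\[
\I(p_d\mid q_d)\le4-e^{-C_1R^2},\qquad\KL(p_d,q_d)\ge cR^2 .
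\]
\end{prop}

The proof is in Appendix~\ref{a:radial}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:threshold}(b)]
By monotonicity we may assume $t\le4$. Let $M=\min\{d,\log\frac4{4-t}\}$, read as $d$ when $t=4$. If $M$ exceeds a large constant, apply Proposition~\ref{prop:radial} with $R^2=M\min\{c_0^2,1/(2C_1)\}$. Then $e^{-C_1R^2}\ge e^{-M/2}\ge4-t$, so $\I\le t$ and $\KL\ge cM$.

Otherwise $M\le Ct$. Take $p=N(0,I)$, and obtain $q$ by changing the variance of one coordinate to $1/(1+\sqrt t)$. Then $\I(p\mid q)=t$ and $\KL(p,q)=\frac12(\sqrt t-\log(1+\sqrt t))\ge ct$. Finally, the case $t=4$ gives $C_{LS}(\cS_d,\cS_d)\ge cd$.
\end{proof}

\subsection{The statistical cost}

For subclasses of $\cS_d$, Theorem~\ref{thm:threshold} and \eqref{eq:khr} give $\E\KL(p,\hat p)\le Cd\,\cR_n$. The factor $d$ is a property of the estimator and cannot be removed by a better analysis.

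\begin{theorem}[Inefficiency of score matching without sparse cuts]\label{thm:estimator}
For every $n\ge1$ and $d\ge Cn^2$, there is a class $\cP=\{p,q\}\subset\cS_d$, with Gaussian ground truth $p$, such that
\[
\cR_n\le\frac C{\sqrt n}\qquad\text{and}\qquad\Pr\big[\KL(p,\hat p)\ge cd\big]\ge\frac c{\sqrt n}.
\]
Consequently $\E\KL(p,\hat p)\ge cd\,\cR_n$. The maximum likelihood estimator over $\cP$ has KL risk at most $e^{-cdn}$.
\end{theorem}

\begin{remark}
The theorem also shows that the condition $\delta\gtrsim\alpha\cR_n$ in Corollary~\ref{cor:whp} is necessary.
\end{remark}

\paragraph{Proof sketch.} The density $q_d$ is at KL divergence $\Omega(d)$ from a suitable Gaussian, yet their losses differ by only $O(1)$ per sample. We add a small, rapid oscillation to $\log q_d$ on a set of probability about $n^{-3/2}$. One sample in that set can then reverse the comparison of the empirical losses. The details are in Appendix~\ref{a:estimator}.

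\section{Log-Concave Models Have No Threshold}

The ground truth in Theorem~\ref{thm:estimator} is Gaussian, so stronger assumptions on the data would not help. What the example needs is a non-convex energy for the model.

\begin{theorem}[A log-Sobolev inequality with the constant of the ground truth]\label{thm:logconcave}
Let $q$ be log-concave with $\Sigma_q\preceq\sigma^2I$. Let $p$ be any density with $C_P(p)\le\alpha$ and $\I(p\mid q)<\infty$. Then
\[
\KL(p,q)\le C\alpha\log\Big(2+\frac{\sigma^2}\alpha\Big)\,\I(p\mid q)+\|m_p-m_q\|\sqrt{\I(p\mid q)} .
\]
\end{theorem}

\begin{remark}
Both terms are needed, up to constants. For $p=N(0,1)$ and $q=N(0,\sigma^2)$ with $\sigma$ large, $\I\le1$ and $\KL\ge\log\sigma-\frac12$. If $q\propto e^{-\sqrt{1+x^2}}$ and $p$ is its translate by $m$, then $\I\le4$ and $\KL\ge|m|-C$.
\end{remark}

\begin{corollary}\label{cor:kls}
Let $\cP$ be any class of centered log-concave densities with covariance at most $I$. Then $C_{LS}(\cP,\cP)\le C$, and hence $\E\KL(p,\hat p)\le C\cR_n$ for $p\in\cP$.
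\end{corollary}
\begin{proof}
The Kannan--Lov\'asz--Simonovits theorem \citep[Theorem 1.1]{bkl} states that $C_P(p)\le C\|\Sigma_p\|_{OP}$ for every log-concave $p$. Apply Theorem~\ref{thm:logconcave} and \eqref{eq:khr}.
\end{proof}

This is our only use of \citep{bkl}. The corollary covers, for example, all rotations of a product of standardized logistic distributions, each of which has an infinite log-Sobolev constant.

\paragraph{Proof sketch.} We generate $Y\sim p$ and $X\sim q$ from a single Brownian motion. Convexity of entropy along this coupling gives $\KL(p,q)+K/2\le\E\langle\nabla\phi(Y),Y-X\rangle$ for a convexity gain $K\ge0$. The gain controls the part of $Y-X$ produced at late times, but degenerates at time zero. At early times, the Poincar\'e inequality makes every function of $Y$ nearly linear in the Brownian motion. The linear part sees only the difference of two averaged conditional covariances, which we can bound directly. The full proof is in Appendix~\ref{a:logconcave}.

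\section{Discrete Analogues: Pseudolikelihood and the Spectral Gap}

On a finite product space, let $C_V(\mu)$ be the least constant such that $\Var_\mu g\le C_V(\mu)\sum_i\E_\mu\Var_\mu(g\mid X_{\sim i})$ for all $g$. This is the relaxation time of the Glauber dynamics that updates each site at rate one. The excess pseudolikelihood loss is
\[
\mathcal D(p,q)=\sum_i\E_p\KL\big(p(X_i\mid X_{\sim i}),q(X_i\mid X_{\sim i})\big).
\]
Theorem 4 of \citep{khr} converts this loss into KL divergence using approximate tensorization of entropy \citep{cmt}. Below a threshold, the weaker constant $C_V$ is enough.

\begin{theorem}\label{thm:discrete}
Suppose $q$ has full support, $C_V(p),C_V(q)\le\alpha$, and $\alpha\mathcal D(p,q)\le t$. If $t<1$, then $\KL(p,q)\le Ct/(1-t)$. For every $t>1$ there are $d$ and $\alpha$ such that $\KL(p,q)$ is unbounded over such pairs on $\{0,1\}^d$.
\end{theorem}
\begin{proof}
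Let $\beta_i$ be the analogue of $\beta$ for the two conditional laws at site $i$, and let $K_i$ be their KL divergence. Jensen's inequality gives $\beta_i^2\ge e^{-K_i}\ge1-K_i$. Therefore
\[
1-\beta^2\le\alpha\sum_i\E_q\Var_q(f\mid X_{\sim i})=\alpha\sum_i\E_p(1-\beta_i^2)\le t,
\]
and Lemma~\ref{lem:overlap} applies with $\eta=1-t$.

For integers $k\ge0$, let $g_k(a)=\min\{1,(a-A-k)_+\}$. Then $\sum_kg_k(a)^2\ge(a-A-1)_+$, and for all real $a,z$,
\[
\sum_k\big(g_k(a)-g_k(a-z)\big)^2\le\min\{|z|,z^2\}\le e\,(e^{-z}-1+z).
\]
Let $z_i=\log\big(p(X_i\mid X_{\sim i})/q(X_i\mid X_{\sim i})\big)$. Then $\phi-z_i$ is a function of $X_{\sim i}$, and $\E_p[e^{-z_i}-1+z_i]\le\E_pK_i$. By \eqref{eq:vanish} and the definition of $C_V(p)$,
\[
\E_p(\phi-A-1)_+\le\frac4\eta\sum_k\Var_pg_k(\phi)\le\frac{4\alpha}\eta\sum_{i,k}\E_p\big(g_k(\phi)-g_k(\phi-z_i)\big)^2\le\frac{4et}\eta .
\]
Lemma~\ref{lem:overlap} now gives the upper bound.

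For the lower bound, fix $d\ge3$ with $d/(d-1)<t$. Let $p$ be the point mass at $0$, so $C_V(p)=0$. Let $q$ give weight $\epsilon$ to $0$, weight $\epsilon\delta$ to each unit vector, and weight $1$ to every other point. Then $\mathcal D(p,q)=d\log(1+\delta)$, while $\KL(p,q)\to\infty$ as $\epsilon\to0$.

In this limit, the negative Glauber generator of $q$ becomes block triangular. The block of points with at least two ones is an irreducible chain that does not depend on $\delta$. The other block has the eigenvalue $d-1+\frac1{1+\delta}$ with multiplicity $d-1$, together with the two eigenvalues of
\[
\frac1{1+\delta}\begin{pmatrix}d\delta&-d\delta\\-1&1+(d-1)(1+\delta)\end{pmatrix}.
\]
As $\delta\to0$, these two are $(d-1)\delta+O(\delta^2)$ and $d+O(\delta)$. So $C_V(q)\mathcal D(p,q)\to d/(d-1)$ as $\epsilon\to0$ and then $\delta\to0$. Fix a small $\delta$, take $\alpha=t/(d\log(1+\delta))$, and let $\epsilon\to0$.
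\end{proof}

\section{Related work}

The bound \eqref{eq:khr} and its discrete counterpart are due to \citet{khr}. Restricted modified log-Sobolev inequalities had earlier been used for sampling \citep{ajkpv}. Subsequent work on score matching bounds restricted Poincar\'e constants for polynomial families \citep{pab}, gives finite-sample guarantees for such families through the curvature of the loss \citep{smedira}, and changes the underlying diffusion \citep{qr}. We are not aware of an earlier determination of $C_{LS}(\cP,\cP)$ for a class defined by a spectral gap or by log-concavity.

It is classical that a Poincar\'e inequality for $q$ bounds the Hellinger distance by the Fisher information; see \citep{jb,li}. That argument is the first line of our proof, and it is the source of the number $4$. It gives no bound on KL divergence. The contribution of Theorem~\ref{thm:threshold} is the KL bound, its exact order, and the matching examples. The construction \eqref{eq:pair} uses the Riccati substitution familiar from isospectral Schr\"odinger operators \citep{mielnik}.

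The closest predecessor of Theorem~\ref{thm:logconcave} is due to \citet{fil}. They improve the Gaussian log-Sobolev constant for centered $p$ with a spectral gap. Their Theorem 12 extends this to even $p$ and even, strongly log-concave $q$, with a logarithmic dependence on the curvature of $q$. We replace curvature by covariance and drop symmetry, at the price of an absolute constant. A dimension-free unrestricted inequality for log-concave measures with subgaussian marginals was recently announced in \citep{oai}; our result needs no such tail assumption.

Driving several F\"ollmer processes by one Brownian motion goes back to \citet{borell} and \citet{lehec}. Expressing an entropy deficit through the difference of their covariance processes follows \citet{em}, and Step 2 of Appendix~\ref{a:logconcave} is a version of the HWI argument \citep{ov}.

\section{Conclusion}

A spectral gap lets score matching learn in KL divergence until the Fisher information reaches four times the gap. Beyond that point the guarantee can lose a full factor of the dimension, unless further structure such as log-concavity is present. We have not determined the rate of blow-up at the discrete threshold. It would also be interesting to find a discrete class that plays the role of the log-concave densities.

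\begin{thebibliography}{99}
\small
\bibitem[Anari et al.(2021)]{ajkpv} N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence II: optimal sampling and concentration via restricted modified log-Sobolev inequalities. arXiv:2111.03247.
\bibitem[Bakry et al.(2014)]{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bizeul et al.(2026)]{bkl} P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Borell(2000)]{borell} C. Borell. Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12, 2000.
\bibitem[Caputo et al.(2015)]{cmt} P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. arXiv:1405.0608.
\bibitem[Chen and Wang(1997)]{cw} M.-F. Chen, F.-Y. Wang. Estimation of spectral gap for elliptic operators. \emph{Trans. Amer. Math. Soc.} 349, 1997.
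\bibitem[Eldan and Mikulincer(2020)]{em} R. Eldan, D. Mikulincer. Stability of the Shannon--Stam inequality via the F\"ollmer process. arXiv:1903.07140.
\bibitem[Fathi et al.(2016)]{fil} M. Fathi, E. Indrei, M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. arXiv:1410.6922.
\bibitem[Hyv\"arinen(2005)]{hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR} 6, 2005.
\bibitem[Johnson and Barron(2004)]{jb} O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129, 2004.
\bibitem[Koehler et al.(2022)]{khr} F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.
\bibitem[Lehec(2013)]{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. arXiv:1006.3028.
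\bibitem[Li et al.(2024)]{li} M. T. C. Li, T. Cui, F. Li, Y. Marzouk, O. Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036.
\bibitem[Mielnik(1984)]{mielnik} B. Mielnik. Factorization method and new potentials with the oscillator spectrum. \emph{J. Math. Phys.} 25, 1984.
\bibitem[OpenAI(2026)]{oai} OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.
\bibitem[Otto and Villani(2000)]{ov} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem[Pabbaraju et al.(2023)]{pab} C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. arXiv:2306.01993.
\bibitem[Polyanskiy and Wu(2016)]{pw} Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
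\bibitem[Qin and Risteski(2024)]{qr} Y. Qin, A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. \emph{COLT}, 2024.
\bibitem[Smedira et al.(2026)]{smedira} D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A. Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168.
\bibitem[Wibisono(2025)]{wib} A. Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. \emph{COLT}, 2025.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:radial}}\label{a:radial}

Put $\rho=\sqrt d/10$. We take $R_0$ large and $c_0$ small, so that $d$ is large and $3R+1\le\rho$. Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\rho/4]$ and to $1$ on $[\rho/2,\infty)$, with $|\omega'|\le C/\rho$. For each density $\mu\in\{p,q\}$ of Proposition~\ref{prop:1d}, let $\tilde\mu$ be the density on $(0,\infty)$ with score
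\[
\tilde\ell_\mu(r)=\omega(r)\,\ell_\mu(r-\rho)+(1-\omega(r))\frac{d-1}r .
\]
Let $\mu_d$ be the rotation-invariant density under which $\|X\|\sim\tilde\mu$.

\paragraph{Smoothness.} Write $\log\mu_d(x)=g(\|x\|)$. Then $g'(r)=\omega(r)\big(\ell_\mu(r-\rho)-(d-1)/r\big)$, so $\mu_d$ is constant near the origin. For $r\ge\rho/4$, both $|\ell_\mu(r-\rho)|$ and $(d-1)/r$ are at most $Cr$. It follows that $g''$ and $g'/r$, which are the eigenvalues of the Hessian, are bounded by an absolute constant $L_0$.

\paragraph{Comparison with the line.} For $r\le\rho/2$ we have $\ell_\mu(r-\rho)\le10\rho\le(d-1)/r$. Therefore $\tilde\ell_\mu(r)\ge\ell_\mu(r-\rho)$, with equality for $r\ge\rho/2$. So there is a constant $Z_\mu$ with $\tilde\mu(r)\le Z_\mu\,\mu(r-\rho)$, again with equality for $r\ge\rho/2$. Integrating gives $1\le Z_\mu\le1/\mu([-\rho/2,\infty))$. Thus $Z_q\le2$. The formula $p(x)=p(0)e^{-4x^2}/b(x)$ gives $Z_p\le1+Ce^{-\rho^2}$. For small enough $c_0$,
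\[
\I(p_d\mid q_d)=4\int\omega(r)^2\,b(r-\rho)^2\,\tilde p(r)\,dr\le4(1+Ce^{-\rho^2})(1-e^{-C_1R^2})\le4-e^{-C_1R^2}.
\]
The ball $E=\{\|x\|\le\rho+R/2\}$ satisfies
\begin{equation}\label{eq:ball}
p_d(E)\ge c,\qquad q_d(E)\le2e^{-R^2},
\end{equation}
so $\KL(p_d,q_d)\ge cR^2$.

\paragraph{Spectral gaps.} The functions $\zeta$ in the proof of Proposition~\ref{prop:1d}, shifted by $\rho$, are negative for $r\le\rho/2$. Increasing the score there can only increase $H_\zeta$. By Lemma~\ref{lem:hardy}, radial functions satisfy the Poincar\'e inequality with constant $1$.

A smooth compactly supported function is the sum of a radial function and a function $h$ with zero average on every sphere. Both variance and Dirichlet energy are additive over this decomposition. The Poincar\'e inequality on the sphere gives
\[
\E\|\nabla h\|^2\ge\E\Big[(\partial_rh)^2+\frac{d-1}{r^2}h^2\Big].
\]
Apply \eqref{eq:hardy} on each ray, with $\zeta(r)=\min\{1,(r-2\rho)_+\}$. There is no boundary term at the origin, because $\zeta$ vanishes near it. For $r\ge2\rho$ we have $\tilde\ell_\mu\le-2$. Hence $H_\zeta\ge-1$ everywhere, and $H_\zeta\ge1$ for $r>2\rho+1$. For $r\le2\rho+1$ we have $(d-1)/r^2\ge2$. So $H_\zeta+(d-1)/r^2\ge1$ almost everywhere, and $\E\|\nabla h\|^2\ge\E h^2$. \qed

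\section{Proof of Theorem~\ref{thm:estimator}}\label{a:estimator}

\paragraph{A Gaussian against $q_d$.} Take $R=c_0\sqrt d$, $p=N(0,I/100)$ and $q=q_d$. Gaussian concentration gives $p(E^c)\le e^{-cd}$ for the ball $E$ in \eqref{eq:ball}. Therefore
\begin{equation}\label{eq:far}
\KL(p,q)\ge cd,\qquad\int\sqrt{pq}\le\sqrt{q(E)}+\sqrt{p(E^c)}\le e^{-cd}.
\end{equation}
Write $\log(q/p)=h(r)$ with $r=\|x\|$. The difference of the losses is
\[
D:=s_q-s_p=h''+\Big(\frac{d-1}r-100r\Big)h'+\frac12h'^2 .
\]
We have $|h''|\le C$ and $h'(\rho)=\ell_q(0)+1/\rho$. The coefficient in parentheses equals $-1/\rho$ at $r=\rho$ and is $C$-Lipschitz on $r\ge\rho/4$. For $r<\rho/4$ we have $h'=100r$, so $|D|\le Cd$ there. Hence $|D|\le C(1+(r-\rho)^2)$ everywhere. In particular, $\E_pD^2\le C$, and $|D|\le C$ on a shell of $p$-probability at least $1/2$.

Now replace both distributions by the laws of $X/2$. All these properties persist with different constants, and now $C_P(q)\le1/4$.

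\paragraph{The perturbation.} Let $\pi=n^{-3/2}/4$. Choose a smooth radial function $\chi$ with values in $[0,1]$, supported in that shell, with $p(\chi\ne0)\le\pi$ and $p(\chi=1)\ge\pi/2$. Let $m=\lceil C_2n^2\rceil\le d$ for a large constant $C_2$. Set
\[
W_\lambda(x)=\sum_{i\le m}\cos(\lambda x_i),\qquad\psi_\lambda=\lambda^{-2}\chi W_\lambda,\qquad q_\lambda\propto q\,e^{\psi_\lambda}.
\]
Let $\lambda\to\infty$ with everything else fixed. Uniformly in $x$, both $\psi_\lambda$ and $\nabla\psi_\lambda$ tend to $0$, and $\nabla^2\psi_\lambda$ is within $o(1)$ of a diagonal matrix with entries in $[-1,1]$. A bounded perturbation changes the Poincar\'e constant by at most the factor $e^{\sup\psi_\lambda-\inf\psi_\lambda}$. So for large $\lambda$, we have $p,q_\lambda\in\cS_d$, and \eqref{eq:far} holds for $q_\lambda$. Moreover,
\[
D_\lambda:=s_{q_\lambda}-s_p=D-\chi W_\lambda+o(1)\quad\text{uniformly}.
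\]
By the Riemann--Lebesgue lemma, $(X,W_\lambda(X))$ converges in law under $p$ to $(X,W)$. Here $W$ is independent of $X$ and is a sum of $m$ cosines of independent uniform angles. It is symmetric, with $\E W^2=m/2$ and $\E W^4\le3(m/2)^2$. Since $\Pr[Z>\frac12\E Z]\ge(\E Z)^2/(4\E Z^2)$ for $Z=W^2$, we have $\Pr[W>\sqrt m/2]\ge1/24$.

\paragraph{The two estimators.} For $\cP=\{p,q_\lambda\}$ and large $\lambda$,
\[
\cR_n=\frac12\E\Big|\frac1n\sum_i\epsilon_iD_\lambda(X_i)\Big|\le\sqrt{\E_pD^2/n}+\pi\sqrt m+o(1)\le\frac C{\sqrt n}.
\]
Consider independent copies $(X_i,W_i)$ of the limiting pair. For each $j\le n$, consider the event
\[
\chi(X_j)=1,\qquad W_j>\sqrt m/2,\qquad\chi(X_i)=0\ \text{ for all }i\ne j,\qquad\sum_{i\ne j}|D(X_i)|\le4n\,\E_p|D| .
\]
These events are disjoint. By independence, a union bound and Markov's inequality, each has probability at least $\frac\pi2\cdot\frac1{24}\cdot\frac12$. On each of them $\sum_i(D(X_i)-\chi(X_i)W_i)<0$, provided $C_2$ is large. By weak convergence, for large $\lambda$ we have $\sum_iD_\lambda(X_i)<0$ with probability at least $cn\pi\ge c/\sqrt n$. On that event, score matching returns $q_\lambda$.

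By Markov's inequality, maximum likelihood returns $q_\lambda$ with probability at most $(\int\sqrt{pq_\lambda})^n\le e^{-cdn}$. Since $\KL\le Cd$ on $\cS_d$, the bound on its risk follows. \qed

\section{Proof of Theorem~\ref{thm:logconcave}}\label{a:logconcave}

\subsection{The F\"ollmer process}

Let $B_t$ be a Brownian motion on $[0,1]$ with natural filtration $\cF_t$, and let $\gamma=N(0,I)$. We use the following standard facts; see \citep[Proposition 1 and Theorem 4]{lehec} and \citep[Section 2]{em}.

For every adapted drift $u$, the law of $B_1+\int_0^1u_t\,dt$ has KL divergence from $\gamma$ at most $\frac12\E\int_0^1\|u_t\|^2dt$. For a bounded density $p$ with finite second moment, there is a drift that achieves equality and produces the law $p$. This drift is a smooth function of time and position for $t<1$, so the process can be built on any given Brownian motion. The process $Y_t=B_t+\int_0^tu_s\,ds$ is Markov. Writing $Y=Y_1$, we have $Y_t=tY+\sqrt{t(1-t)}\,G_t$, with $G_t\sim\gamma$ independent of $Y$. With $\Gamma^p_t=\Cov(Y\mid\cF_t)/(1-t)$,
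\[
Y=m_p+\int_0^1\Gamma_t^p\,dB_t,\qquad
u_t=\frac{\E[Y\mid\cF_t]-Y_t}{1-t}=m_p+\int_0^t\frac{\Gamma_s^p-I}{1-s}\,dB_s .
\]

\begin{lemma}[Linearity at early times]\label{lem:linear}
Suppose $C_P(p)\le1$, $0<t\le1/2$, and $g\in L^2(p)$ has mean zero. Then there is a deterministic vector $M$ with $\|M\|\le2\|g\|_{L^2}$ and
\[
\big\|\E[g(Y)\mid\cF_t]-\langle M,B_t\rangle\big\|_{L^2}\le7t\,\|g\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Since $\Sigma_p\preceq I$, we have $\|\Cov(Y,a(Y))\|\le\|a\|_{L^2}$ for every scalar function $a$. Write
\[
\E[g(Y)\mid\cF_t]=\langle M,Y_t-\E Y_t\rangle+k(Y_t),
\]
where $k(Y_t)$ is orthogonal to all affine functions of $Y_t$. Then $M=t\,\Cov(Y_t)^{-1}\Cov(Y,g(Y))$. As $\Cov(Y_t)\succeq t(1-t)I$, we get $\|M\|\le2\|g\|_{L^2}$.

Let $\tilde k(y)=\E[k(Y_t)\mid Y=y]$ and $\varepsilon^2=t/(1-t)\le2t$. Differentiating the Gaussian kernel,
\[
\nabla\tilde k(Y)=\varepsilon\,\E[kG_t\mid Y],\qquad\nabla^2\tilde k(Y)=\varepsilon^2\,\E[k\,(G_tG_t^T-I)\mid Y].
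\]
Bessel's inequality gives $\E\|\nabla^2\tilde k\|_F^2\le2\varepsilon^4\|k\|_{L^2}^2$. The relation $\E[kY_t]=0$ gives $\E\nabla\tilde k=-\varepsilon^2\E[\tilde k(Y)Y]$, which has norm at most $\varepsilon^2\|k\|_{L^2}$. Applying the Poincar\'e inequality to $\tilde k$ and then to its partial derivatives,
\[
\|\tilde k\|_{L^2}^2\le\|\E\nabla\tilde k\|^2+\E\|\nabla^2\tilde k\|_F^2\le3\varepsilon^4\|k\|_{L^2}^2 .
\]
Since $\|k\|_{L^2}^2=\E[k(Y_t)g(Y)]=\E_p[\tilde kg]$, we conclude that $\|k\|_{L^2}\le2\sqrt3\,t\|g\|_{L^2}$.

Finally, $u_s=\E[Y-\sqrt{s/(1-s)}\,G_s\mid\cF_s]$ has covariance at most $2I$ for $s\le1/2$. As $Y_t-\E Y_t-B_t=\int_0^t(u_s-\E u_s)\,ds$, replacing $Y_t-\E Y_t$ by $B_t$ costs at most $\sqrt2\,t\|M\|$. The claim follows from $2\sqrt3+2\sqrt2<7$.
\end{proof}

\subsection{Putting the estimates together}

Write $\I=\I(p\mid q)$.

\paragraph{Step 1: regularization.} Convolve both densities with $N(0,sI)$. The means are unchanged, $q$ remains log-concave, and $\alpha$ and $\sigma^2$ increase by at most $s$.

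The relative Fisher information does not increase. This is known \citep{wib}, and we include the argument. Let $p^y,q^y$ be the two posteriors given a noisy observation $y$. The new score difference at $y$ is $(m_{p^y}-m_{q^y})/s$. Since $q^y$ is $s^{-1}$-strongly log-concave, its Talagrand and log-Sobolev inequalities \citep{bgl} give
\[
\|m_{p^y}-m_{q^y}\|^2\le2s\KL(p^y,q^y)\le s^2\,\E_{p^y}\|\nabla\phi\|^2 .
\]
Averaging over $y$ proves the assertion.

KL divergence is lower semicontinuous, so it suffices to treat the convolved pair and let $s\to0$. We may therefore assume that both densities are bounded, and that their scores grow at most linearly \citep[Proposition 2]{pw}. Their second moments are finite, and hence so are their divergences from $\gamma$ and from each other. By scaling, we may also assume $\alpha=1$.

\paragraph{Step 2: convexity along the coupling.} Build $Y\sim p$ and $X\sim q$ on the same Brownian motion, with drifts $u$ and $v$. Let $D_t=\Gamma^p_t-\Gamma^q_t$. It\^o's isometry gives
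\[
K:=\E\int_0^1\|u_t-v_t\|^2dt-\E\|Y-X\|^2=\int_0^1\frac t{1-t}\,\E\|D_t\|_F^2\,dt<\infty .
\]
Let $\nu_\tau$ be the law of $Z_\tau=\tau Y+(1-\tau)X$. Using the drift $\tau u+(1-\tau)v$,
\[
\KL(\nu_\tau,q)\le\frac12\E\int_0^1\|\tau u_t+(1-\tau)v_t\|^2dt-\frac12\E\|Z_\tau\|^2-\E\log q(Z_\tau)-\frac d2\log2\pi ,
\]
with equality at $\tau=0$ and $\tau=1$. The first two terms together form a quadratic in $\tau$ with second derivative $K$, and the third term is convex in $\tau$. Also $\E\phi(Z_\tau)\le\KL(\nu_\tau,q)$, because $\E_qe^\phi=1$. Hence
\[
\E\phi(Z_\tau)\le\tau\KL(p,q)-\tfrac12\tau(1-\tau)K,
\]
with equality at $\tau=1$. The linear growth of $\nabla\phi$ lets us differentiate there, which gives
\begin{equation}\label{eq:hwi}
\KL(p,q)+\frac K2\le\E\langle\nabla\phi(Y),Y-X\rangle\le\|m_p-m_q\|\sqrt\I+\E\int_0^1\langle U_t,D_t\rangle\,dt .
\end{equation}
Here $U$ is defined by the martingale representation $\nabla\phi(Y)=\E\nabla\phi(Y)+\int_0^1U_t\,dB_t$, so $\E\int_0^1\|U_t\|_F^2dt\le\I$.

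\paragraph{Step 3: removing the nonlinear part.} For $j\ge0$, put $t_j=2^{-j}$ and $T_j=(t_j/2,t_j]$. Let $K_j$ be the contribution of $T_j$ to the integral defining $K$. Then $\E\int_{T_j}\|D_t\|_F^2dt\le2K_j/t_j$. On $T_0$ the weight $t/(1-t)$ is at least $1$, so this interval contributes at most $\sqrt{\I K}$ to \eqref{eq:hwi}.

For $j\ge1$, apply Lemma~\ref{lem:linear} to each centered coordinate of $\nabla\phi$. This gives deterministic matrices $M_j$ with
\[
\|M_j\|_F\le2\sqrt\I,\qquad\E\int_0^{t_j}\|U_t-M_j\|_F^2dt\le49\,t_j^2\,\I .
\]
By Cauchy--Schwarz, replacing $U_t$ by $M_j$ on every $T_j$ costs at most $\sum_{j\ge1}7\sqrt{2t_j\I K}\le24\sqrt{\I K}$. Therefore
\begin{equation}\label{eq:split}
\E\int_0^1\langle U_t,D_t\rangle\,dt\le25\sqrt{\I K}+2\sqrt\I\int_0^{1/2}\|\E D_t\|_F\,dt .
\end{equation}

\paragraph{Step 4: the linear part.} Let $N=\lceil2\log_2(1+\sigma)\rceil$. By Cauchy--Schwarz, $\int_{T_j}\|\E D_t\|_F\,dt\le\sqrt{K_j}$. So the intervals $T_1,\dots,T_N$ contribute at most $\sqrt{NK}$ to the last integral in \eqref{eq:split}.

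For smaller $t$, let $\bar Y=Y-\E[Y\mid\cF_t]$ and $\bar X=X-\E[X\mid\cF_t]$. Their covariances are at most $I$ and $\sigma^2I$, respectively, and
\[
(1-t)\,\E D_t=\E\big[(\bar Y-\bar X)\bar Y^T+\bar X(\bar Y-\bar X)^T\big],\qquad
\E\|\bar Y-\bar X\|^2=\int_t^1\E\|D_s\|_F^2ds\le\frac{1-t}tK .
\]
For any random vector $V$ we have $\|\E[V\bar X^T]\|_F^2\le\|\Cov(\bar X)\|_{OP}\,\E\|V\|^2$, and likewise for $\bar Y$. It follows that $\|\E D_t\|_F\le(1+\sigma)\sqrt{2K/t}$ for $t\le1/2$. The integral of this bound over $(0,2^{-N-1}]$ is at most $2\sqrt K$.

Substituting into \eqref{eq:split} and \eqref{eq:hwi},
\[
\KL(p,q)\le\|m_p-m_q\|\sqrt\I+(29+2\sqrt N)\sqrt{\I K}-\frac K2\le\|m_p-m_q\|\sqrt\I+\frac12(29+2\sqrt N)^2\,\I .
\]
Since $1+N\le C\log(2+\sigma^2)$, the theorem follows. \qed

\end{document}
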